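\documentclass[preprint,amsmath,amssymb]{revtex4-2}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Non-Hermiticity and Monotonicity of the Real Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the number of real eigenvalues of a real Gaussian matrix, with almost surely simple spectrum, changes when its covariance follows Shukla's complexity-parameter evolution. Although the evolution equation is ultrahyperbolic, this number increases in stochastic order for every size, mean and initial covariance, and the probability current can be computed exactly. Up to adding random multiples of the identity, no other change of covariance has this effect for every mean. The monotonicity extends to nondegenerate Gaussian ensembles in any real space of matrices closed under adjoints and double commutators, and so to all the non-Hermitian symmetry classes.
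\end{abstract}

\maketitle

The real eigenvalues of a non-Hermitian operator often have a physical meaning of their own. They describe the non-oscillating modes of a random network \cite{scss}, pinned flux lines \cite{hn}, states with unbroken $\mathcal{PT}$ symmetry \cite{bb} and level crossings in a Josephson junction \cite{bee}. The distribution of their number is known in detail for the real Ginibre ensemble \cite{eks,ed,ka} and for its elliptic deformation \cite{ls,fn,bms}. These results rest on an explicit joint density of the eigenvalues, which is lost once the matrix has a general mean or unequal variances.

Shukla \cite{ps} proposed to connect Gaussian ensembles with unequal variances by an evolution in a single complexity parameter $Y$ (see also \cite{as}). For real matrices her equation is written in one sector at a time, with $L$ real eigenvalues and $M$ conjugate pairs. This leaves a question: in which direction does probability pass between the sectors? The evolution is not a diffusion. It adds noise to the symmetric part of the matrix while removing noise from the antisymmetric part, so there are no sample paths to follow and no maximum principle.

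We show that probability nevertheless always flows towards larger $L$, and that this property singles out the evolution among all changes of covariance. The monotonicity holds in every symmetry class. For the centred elliptic ensemble one instance of it is visible in the known probability $[(1+\tau)/2]^{N(N-1)/4}$ of a fully real spectrum \cite{ed,fn}. We know of no earlier comparison of this kind for a general mean or covariance. The proof uses the Gaussian interpolation of Slepian and Kahane \cite{sl}, which reduces the problem to the sign of a distribution supported where eigenvalues collide. Such distributions are classical for a quadratic cone \cite{gs}, and they underlie the matching conditions of Harish-Chandra and Hirai for invariant eigendistributions \cite{hc}.

We begin with the real ensembles of \cite{ps},
\begin{equation}
\rho(H)\propto\exp\Big[-\sum_{k,l=1}^N\big(y_{kl}H_{kl}^2+x_{kl}H_{kl}H_{lk}\big)\Big],
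\qquad x_{kl}=x_{lk},
\label{ens}
\end{equation}
with $N\ge2$ and $\rho$ normalizable. The only other ingredient we take from that work is the flow of the parameters,
\begin{equation}
\frac{\dd y_{kl}}{\dd Y}=y_{kl}(\gamma-2x_{kl}),\qquad
\frac{\dd x_{kl}}{\dd Y}=\gamma x_{kl}-x_{kl}^2-y_{kl}y_{lk},
\label{flow}
\end{equation}
where $\gamma$ is a constant. For $k\ne l$ the pair $(H_{kl},H_{lk})$ has covariance $\frac12Q^{-1}$, with
$Q=\left(\begin{smallmatrix}y_{kl}&x_{kl}\\x_{kl}&y_{lk}\end{smallmatrix}\right)$.
Eq.(\ref{flow}) reads $\dd Q/\dd Y=\gamma Q-Q\sigma Q$ with
$\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$,
that is, $\dd Q^{-1}/\dd Y=-\gamma Q^{-1}+\sigma$. For a diagonal entry the same holds with $Q=y_{kk}+x_{kk}$ and $\sigma=1$. Hence, for every real matrix $\xi$,
\begin{equation}
\frac{\dd}{\dd Y}\Big[e^{\gamma Y}\,\E(\tr\xi H)^2\Big]=\tfrac12e^{\gamma Y}\tr\xi^2 .
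\label{cov}
\end{equation}
Apart from a rescaling of $H$, the flow thus adds a positive multiple of the indefinite form $\tr\xi^2$ to the covariance. Let $L(H)$ be the number of real eigenvalues of $H$, counted with multiplicity.

\medskip
\noindent{\bf Theorem 1.}
{\it Let $G_0,G_1$ be centred Gaussian real $N\times N$ matrices, $N\geq2$, with arbitrary covariances and almost surely simple spectra. The following are equivalent.

(a) $\Prob[L(A+G_0)\ge k]\le\Prob[L(A+G_1)\ge k]$ for every real matrix $A$ and every $k$.

(b) $\E L(A+G_0)\le\E L(A+G_1)$ for every real matrix $A$.

(c) There is $c\ge0$ such that, for all real traceless $\xi$,
\begin{equation}
\E(\tr\xi G_1)^2-\E(\tr\xi G_0)^2=c\,\tr\xi^2 .
\label{cond}
\end{equation}
If $c>0$, the inequality in (a) is strict for all $A$ and all $2\le k\le N$ with $k\equiv N \pmod 2$.}
\medskip

By eq.(\ref{cov}), all these tail probabilities increase strictly with $Y$. In particular no ensemble (\ref{ens}) has a stationary eigenvalue law under the flow (\ref{flow}). This includes the real Ginibre ensemble, which is listed among the steady states in \cite{ps}.

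The theorem also applies to the elliptic matrices $X_\tau$, defined by $\E(\tr\xi X_\tau)^2=\tr\xi\xi^T+\tau\tr\xi^2$. For every $A$, the number $L(A+X_\tau)$ increases stochastically as the noise goes from antisymmetric ($\tau=-1$) through Ginibre ($\tau=0$) to symmetric ($\tau=1$). By conditioning, $A$ may be any random matrix independent of the noise. Other plausible comparisons are false. Adding independent GOE noise violates eq.(\ref{cond}), and so does raising the covariances $\E H_{kl}H_{lk}$, $k\neq l$, while all other covariances stay fixed. Each of these changes therefore lowers $\E L$ for some $A$.

The mechanism is best seen in a wider setting. Let $\fq$ be a real vector space of real or complex square matrices such that
\begin{equation}
X^\dagger\in\fq,\qquad [[X,X'],X'']\in\fq\qquad\text{for all }X,X',X''\in\fq .
\label{triple}
\end{equation}
Each non-Hermitian symmetry class \cite{bl} has this property. Indeed, it is defined by relations $H=\pm U\phi(H)U^{-1}$, with $U$ unitary and $\phi(H)$ one of $H,H^T,\bar H,H^\dagger$, and these relations are preserved by adjoints and double commutators. The form $(X,X')={\rm Re}\tr XX'$ is positive on the Hermitian part of $\fq$ and negative on the anti-Hermitian part. Gradients will be taken with respect to this form, and $\Box$ denotes its Laplacian. For the space of all real matrices,
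\[
\Box=\sum_{k,l}\frac{\partial^2}{\partial H_{kl}\,\partial H_{lk}} .
\]
Let $L'(H)$ be the number of eigenvalues on the imaginary axis.

\medskip
\noindent{\bf Theorem 2.}
{\it Let $\fq$ satisfy eq.(\ref{triple}), and let $u=\varphi(L,L')$, where $\varphi$ is nondecreasing in $L$ and nonincreasing in $L'$. Then, as a distribution on $\fq$,
\begin{equation}
\Box u\ge0 .
\label{sub}
\end{equation}
Consequently, if $G_0,G_1$ are centred Gaussian elements of $\fq$ with densities, and $\E(\xi,G_1)^2-\E(\xi,G_0)^2=c\,(\xi,\xi)$ on $\fq$ for some $c\ge0$, then $\E u(A+G_0)\le\E u(A+G_1)$ for every $A\in\fq$.}
\medskip

For pseudo-Hermitian matrices with real, complex or quaternion entries, the probability of a fully real spectrum can thus only grow under this change of covariance. For real Hamiltonian matrices the probability of spectral stability, that is, of a purely imaginary spectrum, can only fall. In some classes, such as that of all complex matrices, $u$ is constant almost everywhere and the statement is trivial.

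We now prove Theorem 2. Writing a complex matrix as a real one of twice the size doubles $L$, $L'$ and the form, so we may assume that $\fq$ consists of real matrices. Let $d=\dim\fq$. The Hermitian elements of $\fq_\C=\fq+i\fq$ form a Euclidean space $\fp$, and $[\fp,\fp]\oplus\fp$ is a Cartan decomposition of a real reductive Lie algebra. Let $\fa\subset\fp$ be a maximal commuting subspace, of dimension $n$, with restricted roots $\alpha$, multiplicities $m_\alpha$ and Weyl group $W$. The group $K$ generated by $\exp[\fq_\C,\fq_\C]$ acts on $\fq_\C$ by conjugation. For the space of all real matrices, $\fa$ consists of the real diagonal matrices, the roots are $z_i-z_j$, and $m_\alpha=2$. We use three standard facts.

(A) Restriction identifies the $K$-invariant polynomials on $\fq_\C$ with the $W$-invariant polynomials on $\fa_\C$. They are freely generated by homogeneous $p_1,\dots,p_n$, and $p=(p_1,\dots,p_n)$ identifies $\fa_\C/W$ with $\C^n$. The stabilizer in $W$ of a point is generated by the reflections in the root hyperplanes through it \cite{hel,kr}.

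(B) Each fibre of $p:\fq_\C\to\C^n$ is a finite union of $K$-orbits of dimension at most $d-n$, and $p$ is a submersion at each point of an orbit of dimension $d-n$ \cite{kr}.

(C) For invariant polynomials $F,F'$, the polynomials $(\nabla F,\nabla F')$ and $\Box F$ are invariant, and their restrictions to $\fa$ are \cite{hel}
\begin{equation}
(\nabla_{\fa}F,\nabla_{\fa}F')\qquad\text{and}\qquad
\Delta_{\fa}F+\sum_{\alpha>0}m_\alpha\frac{\alpha(\nabla_{\fa}F)}{\alpha(z)} .
\label{rad}
\end{equation}

The formulas in (C) are usually stated on $\fp$. They apply on $\fq$ because both spaces have the same complexification, and they extend to holomorphic functions of $p$ by the chain rule. The algebra of invariants is stable under complex conjugation, so we take the $p_i$ real on $\fq$. The map $p:\fq\to\R^n$ is a submersion almost everywhere, so preimages of null sets are null.

Given $H\in\fq$, choose $z\in\fa_\C$ with $p(z)=p(H)$. Since characteristic polynomials are invariant, $H$ has the same eigenvalues as $z$. These are linear forms in $z$ that are real on $\fa$. Likewise the real operator $(\ad H)^2$ on $\fq$ has the eigenvalue $0$, repeated $n$ times, and the eigenvalues $\alpha(z)^2$, $\alpha>0$, repeated $m_\alpha$ times.

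Positivity of a distribution is a local property. Fix $H_0\in\fq$, a corresponding point $z_0$, and a small ball $B\subset\R^n$ around $p(H_0)$. If $z_0$ lies on no root hyperplane, the eigenvalues are analytic functions on $B$. The real or imaginary part of each vanishes either identically or on a null set. So $u$ is constant almost everywhere near $H_0$, and $\Box u=0$ there.

Suppose next that $z_0$ lies on exactly one root hyperplane. Choose orthonormal coordinates $v_1,\dots,v_n$ on $\fa$ in which this hyperplane is $v_1=0$. Let $m\ge1$ be the total multiplicity of the positive roots proportional to $v_1$. By (A), the functions $w=v_1^2,v_2,\dots,v_n$ are holomorphic coordinates on $\C^n$ near $p(H_0)$. The eigenvalues of $(\ad H)^2$ close to zero add up to a positive multiple of $w$, so $w$ is real for $H\in\fq$ near $H_0$. It is then real on an open part of $B$, and hence on all of $B$, where it takes both signs. Eq.(\ref{rad}) gives
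\begin{equation}
(\nabla w,\nabla w)=4w,\qquad \Box w=2+2m+O(w).
\label{w}
\end{equation}
The error term is the contribution of the other roots. It is $O(w)$ because it is holomorphic, even in $v_1$, and zero at $v_1=0$.

Write an eigenvalue as $av_1+g$, with $a$ a real constant and $g$ an analytic function on $B$. If ${\rm Im}\,g\equiv0$, the eigenvalue is real exactly when $a=0$ or $w\ge0$. Otherwise it is real only on a null set. This is clear where $w>0$. Where $w<0$ it can be real only if $({\rm Im}\,g)^2+a^2w=0$, and this analytic relation does not hold identically on $B$, as one sees by taking $w>0$. In the same way, up to null sets, the eigenvalue is imaginary exactly when ${\rm Re}\,g\equiv0$ and either $a=0$ or $w\le0$. Therefore, almost everywhere near $H_0$,
\[
u=u_0+u_1\one_{w>0}\qquad\text{with constants }u_0\text{ and }u_1\ge0 .
\]

The surface $w=0$ may be singular, so we approximate its step function. Let $\eta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $s,\epsilon>0$ define a smooth function $\theta$ by $\theta=0$ for $w\le0$ and $w\theta'(w)=s\,w^s\eta(w/\epsilon)$ for $w>0$. Then $w\theta'$ is nondecreasing, and lies in $[0,s]$ for $|w|\le1$. By eq.(\ref{w}),
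\begin{equation}
\Box\,\theta(w)=4(w\theta')'+2(m-1)\theta'+O(w\theta')\ \ge\ -Cs
\label{key}
\end{equation}
near $H_0$, with $C$ independent of $s$ and $\epsilon$. As $\epsilon\to0$ and then $s\to0$, the function $\theta(w)$ tends boundedly to $\one_{w>0}$. Thus $\Box u\ge0$ near $H_0$.

The multiple collisions remain. They occur in codimension two, where the second derivatives of a bounded function can in general carry mass. The next lemma rules this out.

\medskip
\noindent{\bf Lemma.}
{\it Let $U\subset\fq$ be open, and let $S=\{F_1=\dots=F_j=0\}\subset U$, where the $F_i$ are smooth real functions with independent differentials. Suppose that $j\ge3$, or that $j=2$ and all $(\nabla F_i,\nabla F_{i'})$ vanish on $S$. If $u$ is bounded and $\Box u\ge0$ on $U\setminus S$, then $\Box u$ is a nonnegative measure on $U$ that gives no mass to $S$.}
\medskip

To see this, take a test function $f\ge0$ on $U$. Put $f_\epsilon=f\,\chi(F/\epsilon)$, where $0\le\chi\le1$ is a test function on $\R^j$ equal to $1$ near the origin. The support of $f_\epsilon$ has volume $O(\epsilon^j)$, and $\Box f_\epsilon=O(\epsilon^{-2})$. The terms of order $\epsilon^{-2}$ contain a factor $(\nabla F_i,\nabla F_{i'})$, so in the case $j=2$ the bound improves to $O(\epsilon^{-1})$. In both cases $\int u\,\Box f_\epsilon=O(\epsilon)$. Since $\int u\,\Box(f-f_\epsilon)\ge0$, we get $\int u\,\Box f\ge0$. The integral of $f$ over $S$ against the measure $\Box u$ is at most $\int u\,\Box f_\epsilon$, and so is zero. This proves the lemma.

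Let $\Sigma\subset\C^n$ be the image of the points of $\fa_\C$ that lie on two or more root hyperplanes. It is empty or an algebraic set of pure codimension two. It is also defined by real equations, being the set where the matrix $(\nabla p_i,\nabla p_j)$, a real polynomial in $p$, has rank at most $n-2$. Indeed, the gradient of a $W$-invariant function at $z$ lies in each root hyperplane through $z$, while the local coordinates above show that the rank is $n$ or $n-1$ off $\Sigma$.

Let $Z\subset p^{-1}(\Sigma)$ consist of the points that are critical for $p$ or lie over singular points of $\Sigma$. By (B), this algebraic set has dimension at most
\[
\max\{(n-2)+(d-n-1),\ (n-3)+(d-n)\}=d-3 .
\]
Near a real point outside $Z$, the set $p^{-1}(\Sigma)$ is cut out by two real polynomials $F_1,F_2$ in $p$ that vanish on $\Sigma$ and have independent differentials. Let $z$ belong to the intersection $\mathfrak c$ of two root hyperplanes. The vector $\nabla_\fa F_i(z)$ lies in $\mathfrak c$ by invariance, and is orthogonal to $\mathfrak c$ because $F_i$ vanishes there. The form is nondegenerate on $\mathfrak c$, so this vector is zero. By (C), all $(\nabla F_i,\nabla F_{i'})$ vanish on $p^{-1}(\Sigma)$, and the lemma gives $\Box u\ge0$ off $Z$.

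The real points of $Z$ can be stratified by finitely many submanifolds of codimension at least three. Applying the lemma to the strata in order of decreasing dimension proves eq.(\ref{sub}). By a cutoff, $\int u\,\Box f\ge0$ holds for every Schwartz function $f\ge0$.

For the Gaussian comparison we may assume that $c>0$ and that $G_0,G_1$ are independent. Let $f_t$ be the density of $A+G_t$, where $G_t=\sqrt{1-t}\,G_0+\sqrt t\,G_1$. Fourier transformation gives $\partial_tf_t=\frac c2\Box f_t$, so
\begin{equation}
\frac{\dd}{\dd t}\E u(A+G_t)=\frac c2\int u\,\Box f_t\ \ge\ 0 .
\label{int}
\end{equation}
This completes the proof of Theorem 2.

We return to the space of all real matrices, where the current between the sectors can be found exactly. For a Schwartz function $f$, real $\lambda,\mu$ and a real matrix $H'$ of size $N-2$, let $\bar f(\lambda,\mu,H')$ be obtained from
\[
f\left(O\begin{pmatrix}\lambda&*&*\\0&\mu&*\\0&0&H'\end{pmatrix}O^T\right)
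\]
by integrating over the starred entries and averaging over Haar orthogonal $O$. Two applications of the change of variables of Edelman, Kostlan and Shub \cite{eks} give
\begin{equation}
\int f\sum_{(\lambda,\mu)}h\;\dd H
=c_N\int\bar f\,h\,\big|(\lambda-\mu)\det(\lambda-H')\det(\mu-H')\big|\,\dd\lambda\,\dd\mu\,\dd H' .
\label{schur}
\end{equation}
The sum runs over ordered pairs of distinct real eigenvalues, and $h$ is a bounded function of $\lambda$, $\mu$ and the remaining spectrum. The constant is
$c_N={\rm vol}(\R P^{N-1})\,{\rm vol}(\R P^{N-2})=2^{N-2}\pi^{N-1}/(N-2)!$.

\medskip
\noindent{\bf Theorem 3.}
{\it For a Schwartz function $f$ on the real $N\times N$ matrices, and $2\le k\le N$ with $k\equiv N\pmod2$,}
\begin{equation}
\frac12\int_{L\ge k}\Box f\,\dd H
=c_N\int_{L(H')=k-2}\bar f(\lambda,\lambda,H')\,\det(\lambda-H')^2\,\dd\lambda\,\dd H' .
\label{cur}
\end{equation}

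Both sides are integrals of $f$ against nonnegative tempered measures, the left one by Theorem 2. Both measures are carried by the matrices whose only multiple eigenvalue is real and forms one Jordan block of size two. On the right this holds for almost all values of the integration variables. On the left it follows from the lemma, applied to the multiple collisions as above and to the matrices with a single semisimple double eigenvalue, which have codimension three.

It therefore suffices to take $f$ supported near a matrix with one such Jordan block. There $m=2$ and $w=(z_1-z_2)^2/2$, where $z_1,z_2$ are the colliding eigenvalues. If $\Pi$ is their spectral projection, then
\begin{equation}
\nabla w=(2H-z_1-z_2)\Pi\ne0 .
\label{grad}
\end{equation}
The function $\one_{L\ge k}$ equals $\one_{w>0}$ almost everywhere if $k-2$ of the other eigenvalues are real, and is constant otherwise. By eq.(\ref{w}),
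\[
\tfrac12\Box\one_{w>0}=2w\delta'(w)+3\delta(w)=\delta(w).
\]
Finally, $\int f\delta(w)=\lim_{\epsilon\to0}\epsilon^{-1}\int_{0<w<\epsilon}f$. Evaluating the last integral by eq.(\ref{schur}), with $h$ the indicator of $0<\lambda-\mu<\sqrt{2\epsilon}$, gives eq.(\ref{cur}) and proves Theorem 3.

As a check, take for $f$ the Ginibre density and $k=N$. The right side of eq.(\ref{cur}) is $2^{-3/2}$ for $N=2$ and $3\cdot2^{-5/2}$ for $N=3$. These are the derivatives of $[(1+\tau)/2]^{N(N-1)/4}$ at $\tau=0$, as they should be.

We can now prove Theorem 1. Assume (c). Replace each $G_i$ by its traceless part plus an independent centred Gaussian multiple of the identity, of variance $1$ for $i=0$ and $1+c/N$ for $i=1$. This leaves $L(A+G_i)$ unchanged, and makes eq.(\ref{cond}) hold for all $\xi$. If $c=0$ the two laws coincide.

If $c>0$, then $G_t$ has a positive density for $0<t<1$, since a common null vector of the two covariances would lie in the kernel of the nondegenerate form $\tr\xi^2$. By eqs.(\ref{int}) and (\ref{cur}), $\Prob[L(A+G_t)\ge k]$ is strictly increasing on $(0,1)$ for the values of $k$ in Theorem 3. It is also continuous at $t=0,1$, because $A+G_i$ has almost surely simple spectrum. Indeed, its discriminant is a polynomial in $G_i$ whose top-degree part, the discriminant of $G_i$, is not zero. This proves (a) and the strictness. Clearly (a) implies (b).

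Assume (b), and let $q(\xi)$ be the left side of eq.(\ref{cond}). Let $D_q$ be the constant-coefficient operator with $D_qe^{\tr\xi H}=q(\xi)e^{\tr\xi H}$. Since $L$ is scale invariant, (b) holds for $\epsilon G_0$ and $\epsilon G_1$ as well. Integrating it against a test function $f\ge0$ gives
\[
\int L(H)\,\big[\E f(H-\epsilon G_1)-\E f(H-\epsilon G_0)\big]\,\dd H\ge0 ,
\]
and the term of order $\epsilon^2$ yields
\begin{equation}
D_qL\ge0 .
\label{dq}
\end{equation}
This property is preserved by any change of basis of $\R^N$. It is also preserved when $\tr\xi$ times a linear form is added to $q$, because $L$ is constant in the direction of the identity.

Let $E_{ij}$ be the matrix units, and take $H_0={\rm diag}(\kappa E_{12},H')$. Here the first block has size two, $\kappa\ne0$, and $H'$ is invertible with simple spectrum. Near $H_0$, eq.(\ref{dq}) says that
\begin{equation}
q(\nabla w)\,\delta'(w)+(D_qw)\,\delta(w)\ge0 .
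\label{wall}
\end{equation}
A nonnegative distribution is a measure, so $q(\nabla w)$ vanishes where $w=0$. By eq.(\ref{grad}), $q(E_{12})=0$. This holds in every basis, so the polynomial $q(\psi\phi^T)$ in the vectors $\psi,\phi$ vanishes when $\phi^T\psi=0$. It is therefore $\phi^T\psi$ times a bilinear form. After subtracting $\tr\xi$ times a linear form, we may assume that $q$ vanishes on all matrices of rank one. It is then a combination of $2\times2$ minors,
\[
q(\xi)=\tr(T\,\Lambda^2\xi),
\]
for some operator $T$ on $\Lambda^2\R^N$. We show that $T$ is scalar, which is automatic for $N=2$.

Eq.(\ref{grad}) gives $\Lambda^2\nabla w=-2w\,\Lambda^2\Pi$. Since $w\delta'(w)=-\delta(w)$, eq.(\ref{wall}) implies
\begin{equation}
D_qw+2q(\Pi)\ge0\qquad\text{at }H_0 .
\label{pt}
\end{equation}
Write $H=H_0+\left(\begin{smallmatrix}a&b\\b'&a'\end{smallmatrix}\right)$ and $R=H'^{-1}$. The invariant plane of the two small eigenvalues is the graph of a matrix $V$, equal to $-Rb'-\kappa R^2b'E_{12}$ to first order. On this plane $H$ acts as $\kappa E_{12}+a+bV$. Hence, up to terms of third order,
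\[
w=2\kappa a_{21}+\tr a^2-\tfrac12(\tr a)^2-2\kappa\sum_{k,l\ge3}H_{2k}R_{kl}H_{l1}.
\]
The left side of eq.(\ref{pt}) is thus an affine function of $\kappa$. It is nonnegative for all $\kappa\ne0$, so its slope is zero. As $R$ ranges over an open set, we conclude that $D_q(H_{2k}H_{l1})=0$ for all $k,l\ge3$.

This says that the matrix element of $T$ taking $e_1\wedge e_k$ to $e_2\wedge e_l$ vanishes. Up to a permutation of the basis, every off-diagonal element is of this kind. So $T$ is diagonal in the basis $e_i\wedge e_j$, for every basis $(e_i)$ of $\R^N$. In particular $e_i\wedge(e_j+e_k)$ is an eigenvector, which forces all the eigenvalues of $T$ to agree. It follows that $q(\xi)=c\,[\tr\xi^2-(\tr\xi)^2]$ for some real $c$, and $D_qL=c\,\Box L$. By Theorem 3, $\Box L$ is a nonzero nonnegative measure, so $c\ge0$. This proves (c) and completes the proof of Theorem 1.

The reason for the one-way flow can be read off eq.(\ref{w}). The first identity there says that the collision surface is characteristic for $\Box$, so the forward and backward diffusions across it cancel. Only a drift remains. On the smooth part of the surface it is proportional to $m-1$, where $m$ is the Dyson index of the Hermitian counterpart $\fp$ of the class. For $m=1$ the whole current sits on the singular points. The smallest example is $H=\left(\begin{smallmatrix}0&a\\b&0\end{smallmatrix}\right)$. Here Theorem 2 says that $\Prob[ab>0]$ grows with the covariance of $a$ and $b$, which is also a case of Slepian's inequality \cite{sl}.

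There is a deterministic analogue as well. The backward heat flow never decreases the number of real zeros of a real polynomial, by the Hermite--Poulain theorem \cite{rs}. Hall and Ho \cite{hh} have related this flow to changes of the elliptic parameter of a complex random matrix. In the real case $\E\det(z-A-X_\tau)=e^{-\tau\partial_z^2/2}\det(z-A)$, so the classical theorem orders the real zeros of the averaged characteristic polynomial. Theorem 1 gives the ordering in law for the random polynomial itself.

In summary, the complexity parameter orders the real Gaussian ensembles along each trajectory of eq.(\ref{flow}) by the whole distribution of their number of real eigenvalues. The rate of change is given by eq.(\ref{cur}), and the ordering for all means characterizes the flow, up to rescaling and scalar shifts. We have proved the monotonicity in all symmetry classes, but the current formula and the converse only for unconstrained real matrices. It would be interesting to determine all the monotone changes of covariance in the other classes.

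\end{document}
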